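# Communicating with Uncoordinated Teammates Is Hard, Even with Two Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins an unfamiliar team can help by sharing what it observes. Barrett et al. showed that such an agent can plan in polynomial time in a two-armed bandit if its teammates pool their knowledge. This paper proves that, without pooling, even coarse approximation is intractable. Fix any two Bernoulli arms with known rational means $0<\mu_0<\mu_1\le1$. Let the teammates be ε-greedy learners with individual exploration rates and arbitrary private initial records, who listen only to the ad hoc agent. When the rates and records are known, it is NP-hard to approximate the optimal normalized reward within some positive constant. When squads of teammates share an unknown record with two possible values, the same problem is PSPACE-complete. We also show that additional samples restore tractability for monotone learners, which include ε-greedy ones. An agent with two pulls per round needs no model to help them as much as an optimal agent with one. If they are independent and can be simulated, a small surplus of pulls gives nearly the same guarantee for large teams.

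## 1 Introduction

Agents built by different designers increasingly share tasks. *Ad hoc teamwork* asks how one agent should behave in a team that it did not design [16]. Communication is a natural tool here, since a single broadcast can correct many teammates.

Barrett, Agmon, Hazon, Kraus, and Stone [3] introduced a minimal domain for this question, in which a team pulls two arms while an ad hoc agent reports its observations. They gave polynomial-time planning results for several kinds of teammates, including ε-greedy ones. These results all assume that the teammates act on one pooled record. The authors remark, without proof, that differing knowledge can make the problem exponentially hard. The question matters because teams need not pool their knowledge, and the externally created teams in their experiments did not always do so.

An exponential state space does not settle the matter, and there are reasons to expect an easy problem. The agent knows which arm is better and wants everyone to pull it. Each teammate merely compares two averages, and favorable evidence moves all of these comparisons in the same direction. The main decision left is which arm to gather evidence about next.

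This paper makes three contributions. First, it proves that with known ε-greedy teammates, who have individual rates and arbitrary private records, approximating the optimal reward is NP-hard even with a constant error *per agent per round*. Second, it proves that the problem is PSPACE-complete when squads of teammates share unknown records. Both results hold for every fixed pair of rational means $0<\mu_0<\mu_1\le 1$ and all fixed message costs. Third, it gives efficient behaviors for monotone teammates when the agent is allowed additional pulls.

The hardness proofs are geometric. The agent's pulls trace a path in the plane, and a teammate changes its preference when this path crosses a conic. By choosing the teammate's exploration rate, we make its conic touch a fixed parabola at two prescribed points. The teammate then acts as an edge of a graph, and informing the team amounts to choosing a vertex cover.

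## 2 Background and Problem Description

### 2.1 Models

Our reductions start from *stochastic satisfiability*. An instance has $m$ clauses of three literals each and an ordered list of variables. Each variable is either *chosen* by a player, who sees all earlier values, or is a fair *coin*. We use the following result.

**Fact 1.** *There is a constant $\beta\in(0,1)$ for which it is PSPACE-hard to distinguish two cases:*

- *Yes: some strategy always satisfies every clause.*
- *No: every strategy violates at least $\beta m$ clauses in expectation.*

*For instances without coins, the distinction is NP-hard.*

The first statement is the clause form of the theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$ of Condon et al. [8]. The second is the PCP theorem [1]. We may assume that every variable occurs and, by repeating clauses, that $m$ exceeds any given constant.

### 2.2 Bandit Setting

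We use the domain of [3]. Two Bernoulli arms have fixed rational means $0<\mu_0<\mu_1\le1$, which the ad hoc agent knows. There are $n$ teammates and $R$ rounds, both given in unary. In each round, the agent may first broadcast one message of each of three types:

- **obs** adds its last outcome to the *public record*.
- **mean**$_j$ replaces the public record of arm $j$ by its complete record of that arm.
- **suggest**$_j$ recommends arm $j$.

Messages are truthful and have fixed nonnegative rational costs. No outcome is counted twice. After the messages, everyone pulls an arm, and the agent observes all pulls and payoffs.

The team's reward is its total payoff minus message costs. As in the experiments of [3], we normalize by $(n+1)R\mu_1$. The *value* of an instance is the largest expected normalized reward of any policy.

### 2.3 Teammate Behavior

Each teammate has a known rational exploration rate ε and a private *initial record* of successes and failures, with at least one pull of each arm. Records are arbitrary and may represent prior beliefs or experience under earlier conditions.

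A teammate adds together its initial record, its own outcomes, and the public record. This gives it $S_j$ successes and $F_j$ failures for arm $j$. It *prefers* arm 1 if that arm has the higher average, that is, if $S_1F_0>F_1S_0$. Otherwise it prefers arm 0. It pulls a uniformly random arm with probability ε and its preferred arm otherwise. Teammates send no messages and ignore suggestions.

To model uncertainty, we divide the team into *squads*. Each squad independently draws one initial record from a given finite distribution. Its members start from that record and then learn separately. The teammates are *known* if every such distribution is a point mass.

## 3 Applying the Models

We first turn a formula into a covering problem. We then describe the agent's behavior as a path and build teammates that test this path.

### 3.1 From Formulas to Covers

We use a weighted version of the standard vertex cover gadget [11]. Let $k_z$ be the number of occurrences of variable $z$, so $\sum_z k_z=3m$.

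- Each variable gives vertices $z$ and $\neg z$, joined by $k_z$ parallel edges. Both have weight $k_z$, except that $z$ has weight $2k_z$ if it is a coin.
- Each clause gives a triangle of vertices of weight 1, each joined to one of the clause's three literals.
- If coin $z$ has value $r_z=1$, there are $2k_z$ loops at vertex $z$.

For a vertex set $U$, let $w(U)$ be its weight. Let $\mathrm{cost}(U)$ be $w(U)$ plus the number of edges and loops with no endpoint in $U$. Define
$$\kappa(r)=5m+\sum_{\text{coins }z}k_zr_z\le 8m .$$
Let $\alpha_U$ be the assignment that gives the coins the values $r$ and makes a chosen variable $z$ true exactly when $z\in U$. Write $\mathrm{viol}(\alpha)$ for the number of clauses that $\alpha$ violates.

**Lemma 1.** *Every $U$ satisfies $\mathrm{cost}(U)\ge\kappa(r)+\mathrm{viol}(\alpha_U)$. Conversely, the true literals of a satisfying assignment that agrees with $r$ extend, by adding clause vertices, to a cover of weight $\kappa(r)$.*

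*Proof.* Put $r_z=0$ for chosen variables. Call $z$ *faulty* if $U$ contains the literal of $z$ that is false under $\alpha_U$. The two vertices of $z$, their parallel edges, and their loops contribute the following multiples of $k_z$:

| Vertices in $U$ | neither | only $z$ | only $\neg z$ | both |
|---|---|---|---|---|
| chosen | 1 | 1 | 1 | 2 |
| coin, $r_z=0$ | 1 | 2 | 1 | 3 |
| coin, $r_z=1$ | 3 | 2 | 3 | 3 |

The contribution is thus at least $k_z(1+r_z)$, plus $k_z$ if $z$ is faulty. A triangle and its three outgoing edges contribute at least 2, and at least 3 if none of its literals is in $U$. Hence each violated clause either contributes 3 or contains a faulty variable. A faulty variable's surplus pays for all of its clauses, which proves the inequality.

For the converse, take two vertices of each triangle, omitting one whose literal is true. □

### 3.2 From Messages to Paths

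Fix a constant $\gamma\le\beta/108$ with $1/\gamma$ an integer. Set
$$H=40m/\gamma,\qquad L=H/\gamma,\qquad c=4L/m,\qquad \theta=1/(48c^2).$$
Both $c$ and $\theta$ are constants. The game lasts $R=MLH$ rounds, where $M$ is a multiple of 4 that is polynomial in $m$ and is chosen last. We write $o(1)$ for quantities bounded by $\mathrm{poly}(m)M^{-1/3}$, where the polynomial does not depend on $M$.

We measure rounds and pulls in units of $M$, so time $t$ runs from 0 to $T=LH\le L^2/100$. Let $a(t)$ be the agent's pulls of arm 0, interpolated linearly between rounds. For a given teammate, let $p$ and $b=t-p$ be its pulls of arms 1 and 0.

Consider each agent's successes on each arm minus the arm's mean times its pulls. Consider also each teammate's pulls of arm 1 minus the sum of their conditional probabilities. Before scaling, these are $3n+2$ martingales with increments bounded by 1. Call a run *typical* if none ever exceeds $M^{2/3}$ in absolute value. By the maximal Azuma inequality, under any policy a run is atypical with probability at most
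$$(6n+4)\exp\!\big(-M^{1/3}/(2T)\big).$$
We will have $n=O(m)$, so we can make this at most $1/(n+9m)$.

Call a success of arm 1 or a failure of arm 0 *favorable*. A policy is *selective* if it reports every favorable outcome by **obs** and sends nothing else.

Let $q=\mu_1(1-\mu_0)$ and $\rho=\mu_0(1-\mu_1)/q\in[0,1)$. We specify an initial record by nonnegative parameters $A,B,C,D\le\mathrm{poly}(m)$, rounding the following counts to integers:
$$S_1=M\mu_1A,\quad F_0=M(1-\mu_0)B,\quad F_1=M(q/\mu_0)C,\quad S_0=M\mu_0D .$$
A teammate's *score* is $(S_1F_0-F_1S_0)/(qM^2)$, computed from its current counts. In a typical run of a selective policy, substitution shows that the score is $\Gamma+o(1)$, where
$$\Gamma=(A+t-a+p)(B+a+b)-(C+\rho p)(D+b).\tag{1}$$

Given the same pulls and outcomes, other messages can only decrease $S_1,F_0$ and increase $F_1,S_0$. Therefore, in a typical run of *any* policy, the score is at most $\Gamma+o(1)$.

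### 3.3 Three Kinds of Teammates

The next three lemmas concern typical runs. The first gives a teammate that is permanently lost if the path falls below a line.

**Lemma 2 (guards).** *Let $\ell(t)=\sigma t+\ell_0$, where $0\le\sigma\le1/2$ and $|\ell_0|\le\mathrm{poly}(m)$. There is a teammate with $\varepsilon=\sigma$ such that:*

1. *Under any policy, once $a\le\ell-\theta$, it prefers arm 0 in all later rounds.*
2. *Under a selective policy with $a\ge\ell+\theta/4$ throughout, it always prefers arm 1.*

*Proof.* Take $A=\Lambda$, $C=3\Lambda$, $D=|\ell_0|+1$, and $B=3D-\ell_0$. Then
$$\Gamma/\Lambda=a-2b-\ell_0+O(\mathrm{poly}(m)/\Lambda),$$
where the polynomial does not depend on $\Lambda$. If $u$ is the time spent preferring arm 0, then $b=\sigma t/2+(1-\sigma)u+o(1)$. Define
$$\Psi=a-\ell-2(1-\sigma)u.$$
Choose $\Lambda$, and then $M$, to be large polynomials. The score divided by $\Lambda$ is then at most $\Psi+\theta/10$. Under a selective policy it is also at least $\Psi-\theta/10$.

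In case 2, induction on rounds gives $u=0$. In case 1, $\Psi\le-\theta/2$ at the next round boundary. While the teammate prefers arm 0, $\Psi$ cannot increase, since $a'\le1\le2(1-\sigma)$. The preference therefore persists. □

**Lemma 3 (clocks).** *For $t_0\in[0,T]$, there is a teammate with $\varepsilon=0$ that prefers arm 0 until time $t_0-1$ under any policy. Under a selective policy, it prefers arm 1 from time $t_0+1$ onward.*

*Proof.* Take $A=B=C=\Lambda$ and $D=\Lambda+t_0$, with $\Lambda$ a large polynomial. Then
$$\Gamma/\Lambda=t-t_0+(1-\rho)p+O(\mathrm{poly}(m)/\Lambda).$$
Both claims follow, because $p\ge0$ and $p=0$ until the teammate first prefers arm 1. □

The third teammate represents an edge. Define the *position* $x=t/L\in[0,H]$ and the *depth* $d=x^2-a$ of the path below the parabola $a=x^2$. The chord through the parabola's points at $i$ and $j$ is $a=(i+j)x-ij$. We match the teammate's rate of exploratory pulls to the slope of this chord.

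**Lemma 4 (links).** *Let $i,j$ be nonzero integers with $i+j\ge0$ and $|i|,|j|\le L/100$. Put $e=(i+j)/L$, $\nu=1-\rho e(1-e)$, and*
$$G_{ij}=\nu L^2d-\big((x-i)(x-j)-d\big)^2 .$$
*There is a teammate with $\varepsilon=2e$ such that:*

1. *Under any policy, it prefers arm 0 as long as $G_{ij}$ has never exceeded $-\theta$.*
2. *Under a selective policy, if $G_{ij}\ge\theta$ at a round boundary, it prefers arm 1 from then on.*

*Proof.* Take $A=0$ and $B=\nu L^2+2ij$. Let $C$ be the larger root of
$$(1-e)C^2-(B+\nu L^2e)C+\rho e\,i^2j^2=0,$$
and let $D=i^2j^2/C$. Since $e\le1/50$ and $|ij|\le L^2/10^4$, the root is real, and
$$B\ge0.9L^2,\qquad 0.4L^2\le C\le1.2L^2,\qquad 0<D\le0.1L^2 .$$
By construction, $(1-e)C+\rho eD=B+\nu L^2e$.

Substitute $p=et$ in Eq. 1 and write $v=a-et$. This gives
$$\begin{aligned}
\Gamma&=(t-v)(B+t+v)-(C+\rho et)\big(D+(1-e)t\big)\\
&=\nu t^2-v^2-Bv-\nu L^2et-i^2j^2\\
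&=\nu(t^2-L^2a)-(v+ij)^2=G_{ij}.
\end{aligned}$$
Until the teammate first prefers arm 1, we have $p=et+o(1)$. This proves claim 1.

For claim 2, suppose $G_{ij}\ge\theta$ at time $t_1$. Let $\bar p=et_1+(1-e)(t-t_1)$ and $\bar b=t-\bar p$. At time $t_1$, and for as long as the teammate continues to prefer arm 1, we have $p\ge\bar p-o(1)$. With $t$ and $a$ fixed and $b=t-p$,
$$\partial\Gamma/\partial p\ge B+C-D-2T>0.$$
It therefore suffices to bound $\Gamma$ at $\bar p$. Its time derivative there is
$$(2-e-a')(B+a+\bar b)+(a'+e)(t-a+\bar p)-\rho(1-e)(D+\bar b)-e(C+\rho\bar p).$$
Since $0\le a'\le1$, this is at least $(1-e)(B-D)-e(C+T)>0$. By induction on rounds, the score remains at least $\theta-o(1)>0$. □

## 4 Theoretical Analysis

We now assemble a team and bound its reward in the two cases of Fact 1. Table 1 compares the results with the pooled setting.

| Teammates' knowledge | Agent's knowledge of teammates | Accuracy | Complexity |
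|---|---|---|---|
| Pooled | Known | Exact | Polynomial [3] |
| Private | Known | Constant | NP-hard (Theorem 1) |
| Private | At most two records per squad | Constant | PSPACE-complete (Theorem 2) |

Table 1: Computing the value with two known arms and ε-greedy teammates.

### 4.1 Building the Team

Arrange the vertices in five consecutive blocks. The first holds the positive literals in the order of the variables. The others hold the negative literals and the first, second, and third vertices of the triangles.

Give each vertex $v$ an integer position $x_v$. The first vertex has position $m+w(v)+1$. Consecutive vertices $u,v$ are $w(u)+w(v)+1$ apart, with an additional $m$ between blocks. There are at most $9m$ vertices, of total weight at most $12m$, so all positions lie in $[m,38m]$. Consecutive positions differ by at least 3. The endpoints of every non-loop edge differ by at least $m$.

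The positions cut $[0,H]$ into intervals, which we call *fences*. Each fence is at least as long as the weight of a vertex at either end. The team has four parts:

- Each fence $[y,y']$ has $20c^2(y'-y)$ guards with line $(y+y')x-yy'-\theta$.
- Each vertex $v$ has $w(v)$ guards with line $2x_vx-x_v^2+1/2$.
- Each non-loop edge $uv$ has one link with $(i,j)=(x_u,x_v)$.
- Each coin $z$ has a squad of $2k_z$ teammates, determined by a fair bit $r_z$. If $r_z=1$, they are links with $(i,j)=(-x_z,x_z)$, representing the loops. If $r_z=0$, they are clocks with $t_0=L(x_z-2)$.

In a coin's squad, both possibilities have $\varepsilon=0$, so only the record is unknown. All other teammates are known. Every exploration rate is at most $2\gamma$. There are $20c^2H$ fence guards and at most $27m$ other teammates, so $n=O(m)$. The construction takes polynomial time.

Say that the path *reaches* vertex $v$ at position $x$ if
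$$d\ge-\theta\quad\text{and}\quad |x-x_v|\le c\sqrt{d^++\theta},$$
where $d^+=\max(d,0)$. The reach is *near* if $|x-x_v|\le1/4$ and *far* otherwise. Since $c\sqrt{3\theta}=1/4$, a far reach requires $d>2\theta$.

**Lemma 5.** *In a typical run, a link prefers arm 0 until an endpoint of its edge or loop has been reached.*

*Proof.* Suppose $G_{ij}>-\theta$. Then $d\ge-\theta$ and
$$|(x-i)(x-j)-d|\le L\sqrt{d^++\theta}.$$
Since $d\le L^2$, we also have $|d|\le L\sqrt{d^++\theta}$. Hence
$$|x-i|\,|x-j|\le2L\sqrt{d^++\theta}.$$
The larger factor is at least $m/2$, so the smaller is at most $c\sqrt{d^++\theta}$. For a loop, $x\ge0$ is at least as close to $x_z$ as to $-x_z$. Thus an endpoint is reached whenever $G_{ij}>-\theta$, and Lemma 4 gives the claim. □

### 4.2 When the Formula Can Be Satisfied

Let $N$ be the number of teammates that prefer arm 0 in a given round. Let $\bar\kappa=\mathbb E[\kappa(r)]$. Call a round *late* if it starts at a position of at least $\gamma H=40m$.

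**Lemma 6.** *In the Yes case, some policy has $\mathbb E[N]\le27m+1$ in every round and $\mathbb E[N]\le\bar\kappa+1$ in every late round.*

*Proof.* The agent is selective. It follows a winning strategy for the formula and builds the cover $U$ of Lemma 1.

Let $P(x)$ interpolate $x^2$ linearly at the fence endpoints. Then $P\ge x^2$, and by convexity $P$ lies on or above the chord line of every fence. The agent follows the path
$$a^*(x)=P(x)+h(x),\qquad h(x)=\min\Big\{1,\;x,\;\min_{v\in U}|x-x_v|-\theta/2\Big\}.$$
This path starts at zero, and its slope in $x$ lies between 0 and $2H+1\le L$. Its slope in $t$ therefore lies in $[0,1]$. By rounding down, the agent tracks it within $1/M$.

We first check that the agent learns each coin in time. Consider a typical run. Whether $z\in U$ affects the path only after position $x_z-3/2$. The path has $d\le2\theta$, so it makes no far reach. By Lemmas 3 and 5, just before $x_z-3/2$ the squad of coin $z$ pulls arm 1 exactly when $r_z=0$. The agent thus reads each coin before it is needed. Membership in the later blocks is determined after all variables have been set.

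We next count the teammates that prefer arm 0.

- *Fence guards.* The path $a^*$ stays at least $\theta/2$ above their lines, so they always prefer arm 1.
- *Guards of $v\notin U$.* The path $a^*$ exceeds their line by at least $h+(x-x_v)^2-1/2$. If $|x-x_v|\le1$, then $h=1$. Otherwise $(x-x_v)^2>1$ and $h\ge-\theta/2$. These guards also always prefer arm 1.
- *Links.* Each has an endpoint $v\in U$. At $x_v$ we have $d\in[\theta/2,\theta]$, so $G_{ij}=d(\nu L^2-d)\ge\theta$. All links prefer arm 1 in late rounds.
- *Clocks.* All prefer arm 1 in late rounds.

Hence $N\le27m$ always, and $N\le w(U)=\kappa(r)$ in late rounds. Atypical runs add at most 1 to each expectation. □

### 4.3 When the Formula Cannot Be Satisfied

An arbitrary policy may go far below the parabola, either to convert many links at once or to learn a coin early. The fences make both uses too expensive.

Fix a late round. Let $U_0$ and $U_1$ be the sets of vertices with a near reach and a far reach, respectively, before that round. These sets may overlap.

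**Lemma 7.** *In a typical run of any policy, $N\ge\mathrm{cost}(U_0\cup U_1)+w(U_1)$.*

*Proof.* At a near reach of $v$, the path minus the line of $v$'s guards is
$$(x-x_v)^2-d-1/2\le-\theta.$$
By Lemma 2, at least $w(U_0)$ vertex guards prefer arm 0. By Lemma 5, so does every link not covered by $U_0\cup U_1$. It remains to find $2w(U_1)$ fence guards that prefer arm 0.

Call a fence $[y,y']$ *broken* if, at some position before the round,
$$d\ge(x-y)(x-y')+2\theta.$$
All guards of a broken fence prefer arm 0. Merge adjacent broken fences into maximal intervals.

Suppose that $v$ has a far reach at $x$. Then $d>2\theta$, so a fence containing $x$ is broken. Assign $v$ to the maximal interval $J$ containing that fence.

We claim that $x_v$ is within $2c^2|J|$ of $J$. Suppose that $x_v$ lies to the right of $J$; the other side is symmetric. Put $g=x_v-x\ge1$. The fence $[y,y']$ just after $J$ is unbroken and has $y'\le x_v$, so
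$$d<(y-x)(y'-x)+2\theta\le|J|g+2\theta .$$
The definition of a reach now gives $g^2\le c^2|J|g+1/16$. Thus $g\le2c^2|J|$, as claimed.

All vertices assigned to $J$ therefore lie in an interval $J'\supseteq J$ of length at most $5c^2|J|$. Each is an endpoint of a fence inside $J'$, whose length is at least its weight. A fence has two endpoints, so these vertices weigh at most $10c^2|J|$ in total. The interval $J$ has $20c^2|J|$ guards. Summing over $J$ completes the proof. □

**Lemma 8.** *In the No case, every policy has $\mathbb E[N]\ge\bar\kappa+\beta m-1$ in every late round.*

*Proof.* We construct a randomized player for the formula that simulates the policy and the team. It sets a chosen variable $z$ to true exactly when $z\in U_0$. This is determined by position $x_z+1/4$.

The player postpones drawing the record of each coin's squad. As long as both possible records make all members prefer arm 0, the draw has no effect on the simulation. If this remains true until position $x_z-5/2$, the player then uses the formula's real coin as $r_z$. That coin is available, because all earlier variables have positions at most $x_z-3$ and have been set.

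Otherwise, call $z$ *exposed*. At the first round in which either record would make a member prefer arm 1, the player draws $r_z$ privately. It later ignores the real coin.

In both cases, $r_z$ is a fresh fair bit, drawn before it affects anything. The simulation therefore has the same distribution as the bandit game.

Consider a typical run. Up to exposure, both records generate the same history, so Lemmas 3 and 5 apply to both. A clock cannot cause exposure, and a link can do so only after $z$ has been reached. That reach is far, so every exposed coin belongs to $U_1$.

Let $\alpha$ be the assignment actually produced in the formula game, and let $U=U_0\cup U_1$. Then $\alpha$ and $\alpha_U$ differ only at variables $z\in U_1$. Each such variable occurs in at most $w(z)$ clauses. Lemmas 7 and 1 give
$$N\ge\kappa(r)+\mathrm{viol}(\alpha_U)+w(U_1)\ge\kappa(r)+\mathrm{viol}(\alpha).$$
The last expression is at most $9m$ and has expectation at least $\bar\kappa+\beta m$. Discarding atypical runs loses at most 1. □

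### 4.4 Known and Unknown Teammates

Let $\Delta=\mu_1-\mu_0$. Teammate $k$ pulls arm 0 with probability $\varepsilon_k/2$, plus $1-\varepsilon_k$ if it prefers that arm. The teammates' expected payoff per round is therefore
$$n\mu_1-\Delta\sum_k\varepsilon_k/2-\Delta Y,$$
where $Y$ lies between $(1-2\gamma)\bar N$ and $\bar N$, and $\bar N$ averages $\mathbb E[N]$ over the rounds. The first two terms are computable from the instance.

In the Yes case, Lemma 6 gives a policy with $Y\le\bar\kappa+27\gamma m+1$. In the No case, Lemma 8 shows that every policy has
$$Y\ge(1-2\gamma)(1-\gamma)(\bar\kappa+\beta m-1)\ge\bar\kappa+\beta m-27\gamma m-1.$$
These bounds differ by at least $\beta m/2-2$.

The agent's own payoff and message costs contribute $O(1)$ per round. For large $m$, the total rewards in the two cases are thus separated by $\Delta\beta mR/4$, at a computable threshold. Since $n=O(m)$, the normalized gap is a positive constant. Formulas without coins produce known teammates, which gives the first theorem.

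**Theorem 1.** *Fix rational means $0<\mu_0<\mu_1\le1$ and the message costs. There is a constant $\eta>0$ such that, for known ε-greedy teammates with individual rates and arbitrary private records, it is NP-hard to distinguish value at least $\lambda+\eta$ from value at most $\lambda$, given $\lambda$. This holds even if the records are written in unary.*

With coins, the same reduction gives PSPACE-hardness. For membership, histories have polynomial length, and their probabilities can be computed exactly by summing over the squads' records. A depth-first traversal that maximizes over actions and sums over observations computes the value in polynomial space.

**Theorem 2.** *In the setting of Theorem 1, let each squad draw its shared initial record uniformly from at most two possibilities. For some constant $\eta>0$, distinguishing value at least $\lambda+\eta$ from value at most $\lambda$ is PSPACE-complete.*

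These theorems also limit agents that plan online, because the reward of an efficient agent can be estimated by simulating it.

**Corollary 1.** *No randomized polynomial-time agent comes within $\eta/2$ of the value in expectation on all instances of Theorem 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None does so on all instances of Theorem 2 unless $\mathrm{PSPACE}=\mathrm{BPP}$.*

Finally, the Gap Exponential Time Hypothesis [9, 13] states that, for some $\beta>0$, the coin-free problem in Fact 1 has no $2^{o(m)}$-time algorithm. Our reduction works for every constant $\beta$ and has $n=O(m)$. Under this hypothesis, for a sufficiently small constant $\eta$, the problem in Theorem 1 cannot be solved in time $2^{o(n)}$ times a polynomial in the input size. This gives a precise form to the remark in [3].

## 5 Additional Pulls

The hard instances force the agent to divide one pull per round between two arms. This section shows that relaxing that constraint removes the difficulty. The arms remain known, and we compare the *teammates'* expected payoffs.

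Call a teammate *monotone* if its probability of pulling arm 1 depends only on its private counts and the public record, is nondecreasing in the public favorable counts, and is nonincreasing in the public unfavorable counts. Examples include ε-greedy, Boltzmann exploration, and Thompson sampling with Beta priors. UCB need not be monotone.

To compare runs, fix each agent's sequence of outcomes on each arm. Fix also each teammate's rule, its initial record, and one uniform random threshold per round for choosing its arm.

**Lemma 9.** *Suppose that, in every round, one run's public record has favorable counts at least as large as another's and unfavorable counts at most as large. Then each monotone teammate pulls arm 1 at least as often in the first run.*

*Proof.* We use induction on rounds. A strict lead cannot become a deficit in one round. If the numbers of pulls are equal, so are the private counts. Monotonicity then makes the first run pull arm 1 whenever the second does. □

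A teammate's expected payoff is $\mu_0R$ plus $\Delta$ times its expected pulls of arm 1. An agent that pulls both arms in every round holds every favorable outcome that an agent with one pull could hold. Lemma 9 therefore yields the following.

**Theorem 3.** *Consider any distribution over teams of monotone teammates. An agent that pulls both arms each round and reports exactly the favorable outcomes gives the teammates at least the expected payoff they obtain under any policy with one pull per round.*

This agent uses no information about its teammates. If they are independent and can be simulated, a much smaller surplus suffices.

**Theorem 4.** *Fix $\delta>0$ and the arm means, and let $n,R\ge2$. Suppose that the teammates are monotone, draw their rules and records independently, and can be simulated in polynomial time. Allow the agent $(1+\delta)\tau+O(\log n)$ pulls before each round $\tau$, any of which it may report. A randomized polynomial-time agent then gives the teammates an expected payoff at most $O(R\sqrt{n\log R})$ below the best achievable with one pull per round. The hidden constants and the polynomial depend on $\delta$ and the means.*

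*Proof.* Let $\xi>0$ be a sufficiently small constant with $1/\xi$ an integer. Let $f_1=\mu_1$ and $f_0=1-\mu_0$. By Chernoff and union bounds, there is an integer $u_*=O(\log n)$ for which the following event $E$ has probability at least $1-1/n$: for both arms $j$ and all $u\ge u_*$, the agent's first $u$ outcomes on arm $j$ include between $(1-\xi)f_ju$ and $(1+\xi)f_ju$ favorable ones.

Set $\tau_i=(1+\xi)^iu_*/\xi$ for $i\ge0$, stopping when $\tau_i\ge R$. A *schedule* chooses numbers $k_{ji}\in\{1,\dots,1/\xi\}$ such that the quantities
$$u_{ji}=\max_{h\le i}k_{jh}\lceil\xi\tau_h\rceil$$
satisfy $u_{0i}+u_{1i}\le(1+4\xi)\tau_i$. In round $\tau$, take the least $i$ with $\tau\le\tau_i$. The schedule's public record then consists of exactly $\lfloor(1+\xi)f_ju_{ji}\rfloor$ favorable outcomes of each arm $j$. There are $W=R^{O(1)}$ schedules.

On $E$, this record can be obtained with $\lceil u_{ji}(1+\xi)/(1-\xi)\rceil$ pulls of arm $j$. Since $\tau_i\le(1+\xi)\tau+\tau_0$, the total is within the allowance.

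Now take any run with one pull per round. Let $k_{ji}\lceil\xi\tau_i\rceil$ be the least positive multiple of $\lceil\xi\tau_i\rceil$ that is at least its number of pulls of arm $j$ by time $\tau_i$. These choices form a schedule. On $E$, that schedule's record dominates the run's record in the sense of Lemma 9.

Let $Z_s$ be the teammates' total pulls of arm 1 under schedule $s$. Every policy with one pull per round thus achieves at most $\mathbb E[\max_sZ_s]+R$ such pulls in expectation. Each $Z_s$ is a sum of $n$ independent variables in $[0,R]$. Hoeffding's lemma gives
$$\mathbb E\Big[\max_s\,(Z_s-\mathbb EZ_s)\Big]\le\zeta:=R\sqrt{n\ln(W)/2}.$$
Hence these policies achieve at most $\max_s\mathbb EZ_s+\zeta+R$.

The agent simulates each schedule once and adopts the one that performs best. By the same inequality, the mean of its chosen schedule is at least $\max_s\mathbb EZ_s-\zeta$ in expectation. If it cannot supply the required record, it stops reporting. This happens only outside $E$ and costs at most $R$ in expectation. The total loss is at most $\Delta(2\zeta+2R)$. □

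## 6 Related Work

The closest work is that of Barrett et al. [3], which supplies the domain, the messages, and the question. It builds on Stone and Kraus's study of teaching one greedy bandit learner [17]. Banihashem et al. [2] analyze how greedy learners become stuck on a worse arm, an effect that our guards exploit. Zhu et al. [18] study teaching several supervised learners with common examples.

Hardness is known for more expressive models. These include restless bandits [14], communicating teams [15], communication games [4], public persuasion of many receivers [10], and the control of populations of automata by common actions [5]. Reductions for such models can encode an instance in the transition rules or utilities. Here the arms, the message types, and the learning rule are fixed, and each teammate contributes only four counts and an exploration rate.

Several of our tools have earlier sources. The source problems come from [1, 8], and the covering gadget is adapted from [11]. Subtracting the square of a chord to obtain a doubly tangent conic is classical, and geometric encodings of vertex cover appear in work such as [7]. The new step is to realize these conics, and the lines that constrain them, as ε-greedy learners. Section 5 follows the resource augmentation viewpoint of Bulow and Klemperer [6] and of Kalyanasundaram and Pruhs [12].

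## 7 Conclusion

Pooled knowledge is essential to the worst-case tractability of ad hoc communication in the bandit domain. With two known arms and privately informed ε-greedy teammates, constant-accuracy planning is NP-hard. It is PSPACE-complete when squads share unknown records. For monotone teammates, additional pulls can replace this computation.

The hard instances use different exploration rates and records far from the true means, and the constant $\eta$ is small. The proofs do not cover a common exploration rate, UCB teammates, or records sampled from the arms themselves. They also leave open whether PSPACE-hardness holds when every teammate's record is drawn independently.
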